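# Finiteness is generic in compact tame programming over arbitrary convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear conic program generically has at most one multiplier, whatever the cone. For nonlinear programs one expects finitely many. With a fixed objective, this seems to have been known only when the cone is tame, for instance semialgebraic. We remove the condition on the cone. Consider the problem of minimizing $f(x)$ subject to $x\in X$ and $G(x)+b\in K$. Here $X$ is compact, $f$ and $G$ are $C^1$, all three are definable in an o-minimal structure, and $K\subseteq\mathbb R^m$ is any closed convex cone or set. We prove that for almost every $b$ the KKT points have finitely many multipliers and finitely many objective values, and form finitely many connected components. The KKT points themselves need not be isolated. Under changes of $b$, the multipliers obey first order expansions and the values obey second order expansions. Finiteness fails for $C^\infty$ data, and for general convex $K$ it need not hold on an open dense set of right-hand sides.

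**Keywords:** Conic programs; generic properties; Lagrange multipliers; critical values; o-minimal structures

**Mathematical Subject Classification 2020:** 90C31, 90C26, 49J53

## 1 Introduction

This paper deals with nonlinear conic problems of the form

$$\min\ f(x)\quad\text{s.t.}\quad x\in X,\quad G(x)+b\in K, \tag{$P_b$}$$

where $X\subset\mathbb R^n$, the map $G$ takes values in $\mathbb R^m$, and $K\subseteq\mathbb R^m$ is a closed convex cone. Only the right-hand side $b$ varies. The conic structure is never used, so $K$ may be any nonempty closed convex set. We write $N_K(z)$ for its outer normal cone and $\sigma_K$ for its support function.

We fix a Whitney stratification of $X$ and denote by $T_x$ the tangent space at $x$ of the stratum containing $x$. If the interior of $X$ is a stratum, then $T_x=\mathbb R^n$ there. A feasible point $x$ is a *KKT point* with *multiplier* $y$ if

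$$y\in N_K(G(x)+b)\quad\text{and}\quad \nabla f(x)+DG(x)^Ty\perp T_x. \tag{1.1}$$

In this case $f(x)$ is a *critical value*. The limiting and Clarke normal cones of $X$ at $x$ are orthogonal to $T_x$, so (1.1) covers the usual stationarity conditions. *Robinson's condition* holds at a feasible $x$ if no nonzero $y\in N_K(G(x)+b)$ satisfies $DG(x)^Ty\perp T_x$. For affine $G$, $T_x=\mathbb R^n$ and $\operatorname{int}K\ne\emptyset$, this is Slater's condition. A property is *generic* if the right-hand sides for which it fails form a Lebesgue null set.

For linear problems, genericity is well understood without any regularity of the cone. Dür, Jargalsaikhan and Still [8] proved that almost every feasible instance has a Slater point. Combining this with the work of Pataki and Tunçel [18], they obtained generic uniqueness, nondegeneracy and strict complementarity. They also raised the question of stability, which is pursued in [9].

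For nonlinear problems, finiteness takes the place of uniqueness, and the known theorems depend on the structure of $K$. See [21, 13] for the nonnegative orthant and [20] for the semidefinite cone. If all data, including $K$, are tame, then finiteness of critical values and many generic properties follow from tame versions of Sard's theorem [2, 4, 6, 12]. Drusvyatskiy, Ioffe and Lewis [6], for example, obtain finitely many critical points for semialgebraic problems when both $b$ and the objective are perturbed. For arbitrary convex sets and functions there are results on transversality of translates [11] and on strict complementarity under perturbations of the objective [7]. We know of no finiteness theorem for $(P_b)$ with a fixed nonlinear objective and an arbitrary cone.

Two obstacles stand in the way. The KKT system has $n+m$ equations but only $m$ parameters, and its solution set may be a continuum for every $b$. Moreover, an arbitrary convex set brings in the full irregularity of $C^2$ functions. Even for quadratic data, the critical values of a single instance can fill an interval (Example 4.3).

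We show that translating $K$ removes this irregularity, provided the remaining data satisfy the following assumption.

**Assumption 1.1.** The set $X$ is compact, and $f,G$ are $C^1$ on an open neighborhood of $X$. The set $X$, its stratification, $f$ and $G$ are definable in one o-minimal structure on the real field.

This includes polynomial data on compact semialgebraic sets, real analytic data on closed balls, and data built from these with $\exp$ and $\log$; see [5]. Problems on all of $\mathbb R^n$ can be treated ball by ball. No definability is required of $K$.

Under Assumption 1.1, we prove that for almost every $b$ there are only finitely many multipliers and critical values, and that they obey first and second order expansions in $b$, respectively (Theorem 3.3). The KKT points then form finitely many connected components, and the strictly complementary ones are dense among them (Theorem 4.1).

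The proof takes place in the space of multipliers, which the tame data divide into finitely many strata. Within one stratum, Minty's parametrization (see [19]) and the area formula show that multipliers are generically isolated. The difficulty is to exclude multipliers that accumulate at a stratum from outside. We show that such an accumulation forces a convex set and a tame set to touch in the directions transverse to the stratum. The theorem itself, in lower dimension, then shows that touching is exceptional.

## 2 Auxiliary results

### 2.1 Convex functions near a subspace

Let $U:\mathbb R^r\times\mathbb R^q\to\mathbb R$ be convex and $L$-Lipschitz. For $a\in\mathbb R^r$ let $P(a)$ be the minimizer of $U(\cdot,0)+\frac12|\cdot-a|^2$, and put

$$Z(a):=\{\zeta\in\mathbb R^q\mid (a-P(a),\zeta)\in\partial U(P(a),0)\}.$$

The map $P$ is 1-Lipschitz. The map $Z$ has a closed graph, and its values are nonempty compact convex sets.

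In general $Z$ is discontinuous. The next lemma says that almost everywhere it may be treated as constant on parabolic neighborhoods. Such a separation of first and second order behavior is familiar from the $\mathcal U$-Lagrangian of [16].

**Lemma 2.1.** *(a) If $(\xi,\zeta)\in\partial U(s,w)$ and $a=s+\xi$, then $|s-P(a)|\le2\sqrt{L|w|}$.*

*Moreover, almost every $\bar a$ is* regular *in the following sense. The map $P$ is differentiable at $\bar a$, and for all sequences $(\xi_j,\zeta_j)\in\partial U(s_j,w_j)$ with $w_j\to0$ and $a_j:=s_j+\xi_j\to\bar a$ we have:*

*(b) If $w_j\ne0$, $|a_j-\bar a|=O(\sqrt{|w_j|})$, $w_j/|w_j|\to\theta$ and $\zeta_j\to\zeta$, then $\zeta\in Z(\bar a)$ and $\theta\in N_{Z(\bar a)}(\zeta)$.*

*(c) If $\delta_j\to0$, $|a_j-\bar a|=O(\delta_j)$ and $|w_j|=o(\delta_j^2)$, then with $\bar s=P(\bar a)$ and $\bar\xi=\bar a-\bar s$,*
$$U(s_j,w_j)-U(\bar s,0)=\tfrac12\langle\bar\xi+\xi_j,\,s_j-\bar s\rangle+o(\delta_j^2).$$

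*Proof.* Put $E(a,w):=\min_s\{U(s,w)+\frac12|s-a|^2\}$, with minimizer $P(a,w)$. The function $E$ is convex and $L$-Lipschitz in $w$, and $\nabla_aE=a-P(a,w)$ is 1-Lipschitz in $a$. For $a=s+\xi$ we have

$$(\xi,\zeta)\in\partial U(s,w)\iff s=P(a,w)\ \text{ and }\ \zeta\in\partial_wE(a,w), \tag{2.1}$$

since both sides say that $(s,w)$ minimizes $U(\tilde s,\tilde w)+\frac12|\tilde s-a|^2-\langle\zeta,\tilde w\rangle$. In particular $Z(a)=\partial_wE(a,0)$.

Let $R(a,w):=E(a,w)-E(a,0)$. Then $|R|\le L|w|$, and $\nabla_aR=P(a)-P(a,w)$ is 2-Lipschitz in $a$. Comparing $R(a+he,w)$ with $R(a-he,w)$ for unit vectors $e$ gives $|\nabla_aR|\le L|w|/h+h$ for all $h>0$. Hence

$$|\nabla_aR(a,w)|\le2\sqrt{L|w|}, \tag{2.2}$$

which proves (a).

For each $a$ we have $R(a,t\omega)/t\to\sigma_{Z(a)}(\omega)$ as $t\downarrow0$, uniformly for bounded $\omega$. By the theorems of Egorov and Lebesgue, almost every $\bar a$ is a density point of a compact set $A$ on which this convergence is also uniform in $a$. On $A$, the limit is then continuous in $a$. We claim that for such $\bar a$,

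$$R(\bar a+\sqrt t\,\alpha,\,t\omega)/t\ \to\ \sigma_{Z(\bar a)}(\omega)\qquad(t\downarrow0), \tag{2.3}$$

uniformly for bounded $\alpha$ and $\omega$. This is clear for those $\alpha$ with $\bar a+\sqrt t\,\alpha\in A$. As $t\downarrow0$, these $\alpha$ become dense in every ball, because $\bar a$ is a density point. By (2.2), the left-hand side is Lipschitz in $\alpha$ with constant $2\sqrt{L|\omega|}$. The claim follows.

In the situation of (b), put $t_j=|w_j|$. By (2.1), every $\omega$ satisfies
$$R(a_j,t_j\omega)\ge R(a_j,w_j)+\langle\zeta_j,t_j\omega-w_j\rangle.$$
Dividing by $t_j$ and using (2.3), we get $\zeta\in\partial\sigma_{Z(\bar a)}(\theta)$. This is (b).

By Rademacher's theorem, $P$ is differentiable at almost every $\bar a$. Integrating $\nabla_aE(\cdot,0)$ along segments from such a point gives
$$E(a,0)-E(\bar a,0)=\tfrac12\langle\bar\xi+a-P(a),\,a-\bar a\rangle+o(|a-\bar a|^2).$$
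In the situation of (c), we have $a_j-P(a_j)=\xi_j+o(\delta_j)$ by (a). Also $U(s_j,w_j)=E(a_j,0)-\frac12|\xi_j|^2+o(\delta_j^2)$ and $U(\bar s,0)=E(\bar a,0)-\frac12|\bar\xi|^2$. Substituting proves (c). $\square$

### 2.2 Isotropic definable sets

We use the basic facts of o-minimal geometry [5] freely: definable choice, piecewise smoothness and monotonicity with bounds that are uniform in families, and finiteness of the number of connected components. We also need two stratification theorems.

* **(S1)** [5, 4.8] A continuous definable map on a closed definable set has a finite definable Whitney stratification in which every stratum is mapped submersively onto a stratum of the image.
* **(S2)** [17] Every finite partition of a definable set into definable sets can be refined to a definable $C^2$ stratification satisfying Whitney's condition (b) and Verdier's condition. That is, for strata $M_0,M$, and for $\omega_0\in M_0$ and $\omega\in M$ tending to a point of $M_0$,
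$$\operatorname{dist}(\omega-\omega_0,T_\omega M)=o(|\omega-\omega_0|),\qquad \operatorname{dist}(\tau,T_\omega M)=O(|\omega-\omega_0|),$$
uniformly over unit vectors $\tau\in T_{\omega_0}M_0$.

Recall also that Whitney's condition (a) makes the set of pairs $(x,\nu)$ with $\nu\perp T_x$ closed.

**Definition 2.2.** A compact definable set $\Lambda\subset\mathbb R^m\times\mathbb R^m\times\mathbb R$ of triples $(y,p,v)$ is *isotropic* if $\dot v=\langle p,\dot y\rangle$ along every definable $C^1$ curve in $\Lambda$. Its *front* is its projection to the coordinates $(y,v)$.

A compact definable set $\Theta\subset\mathbb R^q\times\mathbb R^q$ of pairs $(\theta,\pi)$ with $|\theta|=1$ is *conormal* if $\langle\theta,\dot\pi\rangle=0$ along every definable $C^1$ curve in $\Theta$.

The following lemma is a quantitative form of the projection formula in [2].

**Lemma 2.3.** *The front of an isotropic set $\Lambda$ is a countable union of sets, called* charts*, of the following kind. After a permutation of the coordinates of $y$, a chart has the form $\{(s,\eta(s),\varphi(s))\mid s\in V\}$. Here $V\subseteq\mathbb R^r$ is an open ball, $0\le r\le m$, and $\eta,\varphi$ are definable and $C^2$ near $\overline V$.*

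*Put $q=m-r$, and write $y=(s,\eta(s)+w)$ and $p=(p',p'')\in\mathbb R^r\times\mathbb R^q$. If $(y,p,v)\in\Lambda$ and $(y,v)$ tends to a point of the chart, then*

$$v=\varphi(s)+\langle p'',w\rangle+o(|w|), \tag{2.4}$$
$$p'+D\eta(s)^Tp''=\nabla\varphi(s)+O(|w|). \tag{2.5}$$

*At points of the chart, the error terms vanish.*

*Proof.* Apply (S1) to the projection of $\Lambda$ onto its front. Let $(y,p,v)\in\Lambda$. Every tangent vector at $(y,v)$ to a stratum of the front lifts to the velocity of a definable curve in $\Lambda$ through $(y,p,v)$. So it is orthogonal to $(p,-1)$. This property survives refinement, and we refine the stratification of the front by (S2).

No stratum is tangent to the $v$-direction. Hence each stratum $M_0$ is locally a graph over some of the coordinates of $y$, and countably many such graphs cover it.

Take $\omega=(y,v)$ and $\omega_0=(s,\eta(s),\varphi(s))$, so that $\omega-\omega_0=(0,w,v-\varphi(s))$. Since $p$ is bounded, condition (b) gives
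$$v-\varphi(s)-\langle p'',w\rangle=o(|w|+|v-\varphi(s)|).$$
This implies (2.4) and $|\omega-\omega_0|=O(|w|)$. Verdier's condition, applied to the tangent vectors $(e_i,\partial_i\eta,\partial_i\varphi)$, now gives (2.5). $\square$

Fix a chart and $\bar s\in V$. Let $\Theta(\bar s)$ be the set of all limits of $(w_j/|w_j|,p_j'')$, where $(y_j,p_j,v_j)\in\Lambda$, $w_j\ne0$ and $(y_j,v_j)\to(\bar s,\eta(\bar s),\varphi(\bar s))$. These sets are compact and form a definable family. The next lemma is an o-minimal version of the isotropy of normal cones in microlocal geometry [14].

**Lemma 2.4.** *The set $\Theta(\bar s)$ is conormal.*

*Proof.* Let $(\theta(\tau),\pi(\tau))$, $\tau\in[0,1]$, be a definable $C^1$ curve in $\Theta(\bar s)$. For small $t>0$ consider
$$d(\tau,t):=\min\big\{|s-\bar s|+|v-\varphi(\bar s)|+|w/t-\theta(\tau)|+|p''-\pi(\tau)|\big\},$$
where the minimum is over $(y,p,v)\in\Lambda$ with $s\in\overline V$ and $|w|=t$. For each $\tau$ we have $\liminf_{t\downarrow0}d(\tau,t)=0$, so $d(\tau,t)\to0$ by monotonicity. The convergence is uniform, since $d(\cdot,t)$ is Lipschitz with a constant independent of $t$.

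Choose a minimizer definably in $(\tau,t)$. This choice is $C^1$ off a definable set of dimension at most one in $\{t>0\}$. The closure of that set meets $\{t=0\}$ in finitely many points. Let $I$ be a compact interval avoiding these points. For small fixed $t$, we obtain a definable $C^1$ curve in $\Lambda$, parametrized by $\tau\in I$.

Along this curve put $\vartheta=w/t$ and $e=(v-\varphi(s))/t-\langle p'',\vartheta\rangle$. Isotropy and (2.5) give
$$\dot e=\tfrac1t\langle p'+D\eta(s)^Tp''-\nabla\varphi(s),\dot s\rangle-\langle\vartheta,\dot p''\rangle=O(|\dot s|)-\langle\vartheta,\dot p''\rangle.$$

Now let $t\downarrow0$. By (2.4), $e\to0$ uniformly. Each coordinate of the curve has a bounded number of monotone pieces. Hence $\int_I|\dot s|\to0$, and $\int_I|\dot p''|$ stays bounded. It follows that $\int_I\langle\vartheta,\dot p''\rangle\to0$. Since $\vartheta\to\theta$ uniformly, also $\int_I\langle\theta,\dot p''\rangle\to0$. Since $p''\to\pi$ uniformly, integration by parts yields $\int_I\langle\theta,\dot\pi\rangle=0$. As $I$ was arbitrary, $\langle\theta,\dot\pi\rangle$ vanishes outside a finite set, and so everywhere. $\square$

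### 2.3 Two sources of null sets

Both of the following facts are standard; see [10].

* **(N1)** The projection of a Borel set is Lebesgue measurable. Hence, by Fubini's theorem, such a projection in $\mathbb R^r\times\mathbb R^q$ is null if almost all of its sections in $\mathbb R^q$ are null.
* **(N2)** A locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ sends null sets to null sets. It also sends the set of points at which it has a singular derivative to a null set.

## 3 Genericity of finiteness

### 3.1 Problems in abstract form

We first separate the tame part of the KKT system from its convex part. Let $\Lambda$ be isotropic, and let $u:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Define the compact sets
$$\operatorname{Sol}(b):=\{(y,v)\mid (y,p,v)\in\Lambda\text{ and }p+b\in\partial u(y)\text{ for some }p\}$$
and the values $c_b(y,v):=v-u(y)+\langle y,b\rangle$.

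**Theorem 3.1.** *For almost every $b\in\mathbb R^m$, the set $\operatorname{Sol}(b)$ is finite, and each $(\bar y,\bar v)\in\operatorname{Sol}(b)$ has a matrix $H$ with the following property. If $\Delta_j\to0$, $(y_j,v_j)\in\operatorname{Sol}(b+\Delta_j)$ and $(y_j,v_j)\to(\bar y,\bar v)$, then*

$$y_j=\bar y+H\Delta_j+o(|\Delta_j|), \tag{3.1}$$
$$c_{b+\Delta_j}(y_j,v_j)=c_b(\bar y,\bar v)+\langle\bar y,\Delta_j\rangle+\tfrac12\langle H\Delta_j,\Delta_j\rangle+o(|\Delta_j|^2). \tag{3.2}$$

Here the error terms are understood to vanish for all large $j$ with $\Delta_j=0$. We argue by induction on $m$, and the induction hypothesis enters through the following lemma.

**Lemma 3.2.** *Suppose that Theorem 3.1 holds in dimension $q-1$. Let $\Theta\subset\mathbb R^q\times\mathbb R^q$ be conormal, and let $Z\subseteq\mathbb R^q$ be closed and convex. Then the set*
$$\{\beta\in\mathbb R^q\mid \pi+\beta\in Z\text{ and }\theta\in N_Z(\pi+\beta)\text{ for some }(\theta,\pi)\in\Theta\}$$
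*is null.*

*Proof.* By symmetry, it suffices to consider those $\theta$ that are positive multiples of $(\vartheta,1)$ with $|\vartheta|_\infty\le1$. The corresponding set of $\beta$ is closed. Write $\pi=(\pi',\pi_q)$ and $\beta=(\beta',\beta_q)$, and put $v=\langle\vartheta,\pi'\rangle+\pi_q$. Because $\Theta$ is conormal, $\dot v=\langle\pi',\dot\vartheta\rangle$ along definable curves. So the triples $(\vartheta,\pi',v)$ form an isotropic set in dimension $q-1$.

Let $u(\vartheta):=\sigma_Z(\vartheta,1)$. If $u$ is not proper, there is nothing to prove. If $(\vartheta,1)\in N_Z(\pi+\beta)$, then
$$\pi'+\beta'\in\partial u(\vartheta)\quad\text{and}\quad u(\vartheta)=v+\langle\vartheta,\beta'\rangle+\beta_q.$$
Thus $(\vartheta,v)\in\operatorname{Sol}(\beta')$ and $\beta_q=-c_{\beta'}(\vartheta,v)$. For almost every $\beta'$ this leaves finitely many $\beta_q$, and (N1) applies. $\square$

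*Proof of Theorem 3.1.* For $m=0$, the set $\Lambda\subset\mathbb R$ is definable and contains no interval, so it is finite. Let $m\ge1$, and assume the theorem in all lower dimensions.

**Step 1: Reductions.** We may restrict $b$ to an open ball. Then $|p+b|\le L_0$ on $\Lambda$ for some $L_0$. Replace $u$ by the supremum of its affine minorants with slope of norm at most $L_0$. (If there are none, all sets $\operatorname{Sol}(b)$ in question are empty.) This keeps every solution and its value, so we may assume that $u$ is $L_0$-Lipschitz.

It suffices to prove (3.1) and (3.2). Indeed, with $\Delta_j=0$ they show that every point of the compact set $\operatorname{Sol}(b)$ is isolated. By Lemma 2.3, we may further restrict attention to points $(\bar y,\bar v)$ of one chart.

Take $\rho\ge L_0\sup_V\|D^2\eta\|$ and put
$$U(s,w):=u(s,\eta(s)+w)+\tfrac\rho2|s|^2.$$
Every $z=(z',z'')\in\partial u(y)$ yields an affine minorant of $U$ on $V\times\mathbb R^q$ that is exact at $(s,w)$. So $U$ is convex and Lipschitz there, and the chain rule gives

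$$\partial U(s,w)=\{(z'+D\eta(s)^Tz''+\rho s,\ z'')\mid z\in\partial u(y)\},\qquad y=(s,\eta(s)+w). \tag{3.3}$$

Extend $U$ to a convex Lipschitz function on $\mathbb R^r\times\mathbb R^q$, and let $P$ and $Z$ be as in Section 2.1.

**Step 2: The exceptional set.** For $a\in P^{-1}(V)$ and $\beta\in\mathbb R^q$ define
$$\Psi(a,\beta):=\big(a-(1+\rho)P(a)-\nabla\varphi(P(a))-D\eta(P(a))^T\beta,\ \beta\big).$$
This is a locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$. It is differentiable whenever $a$ is regular. Let $\mathcal B(\Theta)$ be the set of all $(a,\beta)$ for which

$$\pi+\beta\in Z(a)\quad\text{and}\quad\theta\in N_{Z(a)}(\pi+\beta)\qquad\text{for some }(\theta,\pi)\in\Theta(P(a)). \tag{3.4}$$

If $q=0$, this set is empty. Otherwise, Lemmas 2.4 and 3.2 show that its section at each $a$ is null. It is the projection of a Borel set, because $Z$ has a closed graph and $\sigma_{Z(a)}(\theta)$ is upper semicontinuous in $(a,\theta)$. So $\mathcal B(\Theta)$ is null by (N1).

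By Lemma 2.1 and (N2), almost every $b=(b',b'')$ therefore has the following property:

$(*)$ Whenever $\Psi(a,b'')=b$, the point $a$ is regular, $D\Psi(a,b'')$ is invertible, and $(a,b'')\notin\mathcal B(\Theta)$.

Fix such a $b$.

**Step 3: Nearby solutions are very close to the chart.** Let $(\bar y,\bar v)=(\bar s,\eta(\bar s),\varphi(\bar s))\in\operatorname{Sol}(b)$. Take a sequence as in the theorem, with corresponding vectors $p_j$, and write $y_j=(s_j,\eta(s_j)+w_j)$. Let $(\xi_j,\zeta_j)\in\partial U(s_j,w_j)$ be the subgradient that (3.3) assigns to $z_j=p_j+b+\Delta_j$. With the $C^2$ function
$$k(s):=\varphi(s)+\tfrac\rho2|s|^2+\langle b',s\rangle+\langle b'',\eta(s)\rangle,$$
relation (2.5) gives

$$\xi_j=\nabla k(s_j)+\Delta_j'+D\eta(s_j)^T\Delta_j''+O(|w_j|),\qquad\zeta_j=p_j''+b''+\Delta_j''. \tag{3.5}$$

Put $\bar\xi=\nabla k(\bar s)$ and $\bar a=\bar s+\bar\xi$. The same computation at $(\bar y,\bar v)$ has no error term, and shows that $P(\bar a)=\bar s$ and $\Psi(\bar a,b'')=b$. In particular, $(*)$ applies to $\bar a$.

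We have $a_j:=s_j+\xi_j\to\bar a$. By (3.5) and Lemma 2.1(a),
$$\Psi(a_j,b''+\Delta_j'')=b+\Delta_j+O(\sqrt{|w_j|}).$$
With $J:=D\Psi(\bar a,b'')$, this means

$$J(a_j-\bar a,\Delta_j'')=\Delta_j+O(\sqrt{|w_j|})+o(|a_j-\bar a|+|\Delta_j|). \tag{3.6}$$

Since $J$ is invertible, $|a_j-\bar a|=O(|\Delta_j|+\sqrt{|w_j|})$.

We claim that

$$|w_j|=o(|\Delta_j|^2). \tag{3.7}$$

Suppose not. Then along a subsequence $w_j\ne0$ and $|\Delta_j|=O(\sqrt{|w_j|})$, so $|a_j-\bar a|=O(\sqrt{|w_j|})$. Along a further subsequence, $(w_j/|w_j|,p_j'')$ converges to some $(\theta,\pi)\in\Theta(\bar s)$, and $\zeta_j\to\pi+b''$. Lemma 2.1(b) now shows that $(\bar a,b'')$ satisfies (3.4). This contradicts $(*)$.

**Step 4: The expansions.** By (3.6) and (3.7), $a_j-\bar a$ is a fixed linear function of $\Delta_j$, up to $o(|\Delta_j|)$. By Lemma 2.1(a) and differentiability of $P$ at $\bar a$, the same holds for $s_j-\bar s$, and hence for $y_j-\bar y$. This is (3.1), with $H$ independent of the sequence.

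By (2.4) and (3.7),
$$c_{b+\Delta_j}(y_j,v_j)=k(s_j)-U(s_j,w_j)+\langle y_j,\Delta_j\rangle+o(|\Delta_j|^2),$$
while $c_b(\bar y,\bar v)=k(\bar s)-U(\bar s,0)$. Apply Lemma 2.1(c) to $U$, with $\delta_j=|\Delta_j|$, and the trapezoidal rule to $k$. Up to $o(|\Delta_j|^2)$, the difference of the two values equals
$$\tfrac12\langle\nabla k(s_j)-\xi_j,\ s_j-\bar s\rangle+\langle y_j,\Delta_j\rangle.$$
By (3.5), the first term is $-\frac12\langle\Delta_j,y_j-\bar y\rangle+o(|\Delta_j|^2)$. Inserting (3.1) gives (3.2). $\square$

Lemma 3.2 now holds for every $q\ge1$.

### 3.2 Problems in standard form

We return to $(P_b)$ and state the main result.

**Theorem 3.3.** *Let Assumption 1.1 hold, and let $K\subseteq\mathbb R^m$ be any nonempty closed convex set. For almost every $b\in\mathbb R^m$ the following are true.*

*(a) Robinson's condition holds at every feasible point. In particular, every local minimizer is a KKT point.*

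*(b) Every KKT point $x$ has exactly one multiplier $y$, and the pairs $(y,f(x))$ form a finite set $\{(y_1,c_1),\dots,(y_\ell,c_\ell)\}$, possibly empty.*

*(c) There are matrices $H_1,\dots,H_\ell$ such that, as $\Delta\to0$, every KKT point $x$ of $(P_{b+\Delta})$ with multiplier $y$ satisfies, for some $i$,*
$$y=y_i+H_i\Delta+o(|\Delta|),\qquad f(x)=c_i+\langle y_i,\Delta\rangle+\tfrac12\langle H_i\Delta,\Delta\rangle+o(|\Delta|^2).$$
*The error terms are uniform in $(x,y)$.*

*Proof.* Consider the compact definable sets
$$\Theta_0:=\{(y,G(x))\mid x\in X,\ |y|=1,\ DG(x)^Ty\perp T_x\},$$
$$\Lambda_N:=\{(y,\,G(x),\,f(x)+\langle y,G(x)\rangle)\mid x\in X,\ |y|\le N,\ \nabla f(x)+DG(x)^Ty\perp T_x\},\qquad N\in\mathbb N.$$
A definable curve in either set lifts to a definable curve $x(\tau)$ in $X$. Apart from finitely many $\tau$, this lift is $C^1$ and satisfies $\dot x\in T_x$. On $\Theta_0$ we get $\langle y,DG(x)\dot x\rangle=0$. On $\Lambda_N$ we get
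$$\dot v=\langle\nabla f(x)+DG(x)^Ty,\dot x\rangle+\langle G(x),\dot y\rangle=\langle p,\dot y\rangle.$$
So $\Theta_0$ is conormal and $\Lambda_N$ is isotropic.

Lemma 3.2, applied to $\Theta_0$ and $K$, gives Robinson's condition for almost every $b$. A local minimizer is also a local minimizer on its stratum, so it has a multiplier. This proves (a).

If $b$ satisfies (a), the multipliers of $(P_{b+\Delta})$ are bounded by some $N$, uniformly for small $\Delta$. Otherwise a limit of normalized multipliers would violate (a).

Let $u=\sigma_K$, so that $z\in\partial u(y)$ means $z\in K$ and $y\in N_K(z)$. For $\Lambda=\Lambda_N$, the points of $\operatorname{Sol}(b)$ are then exactly the pairs $(y,f(x)+\langle y,G(x)\rangle)$ arising from (1.1). For these, $c_b(y,v)=f(x)$. Discard the null sets given by Theorem 3.1 for all $N$. Then the pairs $(y,f(x))$ form a finite set. The multipliers of a given $x$ form a convex set, so there is only one. This proves (b).

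Finally, let $\Delta_j\to0$. Every sequence in $\operatorname{Sol}(b+\Delta_j)$ has a subsequence converging to a point of $\operatorname{Sol}(b)$. So (c) follows from (3.1) and (3.2). $\square$

The same argument applies to composite functions. For a convex function $h:\mathbb R^m\to\mathbb R$, call $x\in X$ *critical* for $f+h(G+b)$, with multiplier $y$, if $y\in\partial h(G(x)+b)$ and $\nabla f(x)+DG(x)^Ty\perp T_x$.

**Corollary 3.4.** *Let Assumption 1.1 hold, and let $h:\mathbb R^m\to\mathbb R$ be any convex function. For almost every $b$, the function $f+h(G+b)$ has finitely many multipliers and critical values on $X$. In particular, for every norm on $\mathbb R^n$, almost every point has only finitely many critical distances to $X$.*

*Proof.* The multipliers are bounded, since $h$ is locally Lipschitz. Apply Theorem 3.1 to the sets $\Lambda_N$ and the conjugate $u=h^*$. At a critical point, $c_b(y,v)=f(x)+h(G(x)+b)$. $\square$

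## 4 Other generic properties

This section describes the set of KKT points, draws a consequence for algorithms, and shows that the hypotheses cannot simply be dropped.

### 4.1 Strict complementarity and connected components

Put $F(y):=\{z\in K\mid y\in N_K(z)\}$. If $K$ is a cone and $y$ is a multiplier, this is the complementary face $K\cap y^\perp$. A KKT point $x$ with multiplier $y$ is *strictly complementary* if $G(x)+b\in\operatorname{rint}F(y)$. This corresponds to condition (4.11) in [8].

With a fixed objective we cannot expect every KKT point to be strictly complementary. For $f=0$, for instance, all feasible points are KKT points with $y=0$, including those with $G(x)+b$ on the boundary of $K$.

**Theorem 4.1.** *Let Assumption 1.1 hold, and let $K$ be any nonempty closed convex set. For almost every $b$, the set of KKT points of $(P_b)$ has finitely many connected components, and the strictly complementary KKT points are dense in it.*

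*Proof.* Restrict $b$ to a ball, and intersect $K$ with a ball containing all points $G(x)+b$ in its interior. This affects neither (1.1) nor strict complementarity. Now $u=\sigma_K$ is Lipschitz and $\partial u(y)=F(y)$. Fix $N$ and a chart of $\Lambda_N$, and keep the notation from the proof of Theorem 3.1. For $s\in\overline V$ put $y(s)=(s,\eta(s))$ and
$$C(s):=\{x\in X\mid\nabla f(x)+DG(x)^Ty(s)\perp T_x,\ \ f(x)+\langle y(s),G(x)\rangle=\varphi(s)\}.$$
These sets are compact and definable.

Since $\operatorname{Sol}(b)$ is generically finite, it suffices to treat the set $Q$ of KKT points belonging to one point $(y(s),\varphi(s))\in\operatorname{Sol}(b)$. As in Step 3, we have $s=P(a)$ and $b=\Psi(a,b'')$ for some $a$. By (3.3), the map $z\mapsto z''$ is a bijection from the slice
$$F_a:=\{z\in F(y(s))\mid z'+D\eta(s)^Tz''=a-(1+\rho)s\}$$
onto $Z:=Z(a)$. By (2.5), the vector $z=G(x)+b$ satisfies the linear equation in $F_a$ for every $x\in C(s)$. Let $g(x)$ denote the last $q$ coordinates of $G(x)+b$. Then
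$$Q=\{x\in C(s)\mid g(x)\in Z\}.$$

We discard two more null sets of right-hand sides, each an image under $\Psi$ of a null set.

First, we use a consequence of Larman's theorem [15], proved in [7, Theorem 3.3]: for a convex function $\Phi$ and almost every $a$, the relation $a\in\partial\Phi(s)$ implies $a\in\operatorname{rint}\partial\Phi(s)$. Apply this to $\Phi=U(\cdot,0)+\frac12|\cdot|^2$. By the chain rule, $\partial\Phi(s)$ is the image of $F(y(s))$ under the affine map $z\mapsto z'+D\eta(s)^Tz''+(1+\rho)s$. So we may assume that $F_a$ meets $\operatorname{rint}F(y(s))$. Then $\operatorname{rint}F_a\subseteq\operatorname{rint}F(y(s))$, and every $x\in Q$ with $g(x)\in\operatorname{rint}Z$ is strictly complementary.

Second, apply (S1) to the projection of $\{(s,x)\mid s\in\overline V,\ x\in C(s)\}$ to the coordinate $s$. The fibers of the strata divide each $C(s)$ into manifolds satisfying Whitney's condition (a), definably in $s$. Denote their tangent spaces by $T_xC(s)$. Write $G''$ for the last $q$ components of $G$, and put
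$$\widetilde\Theta(s):=\{(\theta,G''(x))\mid x\in C(s),\ |\theta|=1,\ DG''(x)^T\theta\perp T_xC(s)\}.$$
These sets are conormal, for the same reason as $\Theta_0$. As in Step 2, the set $\mathcal B(\widetilde\Theta)$ is null, and we may assume $(a,b'')\notin\mathcal B(\widetilde\Theta)$. This says that Robinson's condition for the constraint $g(x)\in Z$ holds on each stratum $M$ of $C(s)$.

Let $x\in Q\cap M$. By Robinson's condition, $g|_M$ is transversal to the affine hull $\operatorname{aff}Z$ at $x$, and some $d\in T_xM$ satisfies $g(x)+Dg(x)d\in\operatorname{rint}Z$. Take a $C^1$ curve $x(t)$ in the manifold $M\cap g^{-1}(\operatorname{aff}Z)$ that starts at $x$ with velocity $d$. Then $g(x(t))\in\operatorname{rint}Z$ for small $t>0$. This proves the density statement.

To count components, pick $z_0\in\operatorname{rint}Z$ and put $Z_\lambda:=z_0+\lambda(Z-z_0)$ for $0\le\lambda\le1$. Since $\widetilde\Theta(s)$ is compact, there is $\lambda_0\in(0,1)$ such that Robinson's condition also holds with $Z_\lambda$ in place of $Z$ for all $\lambda\in[\lambda_0,1]$.

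Let $\Gamma$ be a connected component of $Q$. It is compact, so there is a least $\lambda$ for which $g(\Gamma)$ meets $Z_\lambda$. If $\lambda>\lambda_0$, the curve constructed above, with $Z_\lambda$ in place of $Z$, leads within $\Gamma$ to a point of $g^{-1}(\operatorname{rint}Z_\lambda)$. This contradicts the minimality of $\lambda$. So every component of $Q$ meets $g^{-1}(Z_{\lambda_0})$.

Choose a polytope $\Pi$ with $Z_{\lambda_0}\subseteq\Pi\subseteq Z$. The set $C(s)\cap g^{-1}(\Pi)$ is a definable subset of $Q$ that meets every component of $Q$. It has finitely many components, and therefore so does $Q$. $\square$

### 4.2 Convergence of multipliers

Convergence proofs for nonconvex algorithms often rest on the Kurdyka–Łojasiewicz inequality. This inequality can fail even for a smooth convex function [3], and a translation does not repair it. Finiteness nevertheless forces the dual iterates to converge.

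**Corollary 4.2.** *Under Assumption 1.1, let $b$ satisfy Theorem 3.3(a) and (b). Let $x^k\in X$, $z^k\in K$ and $y^k\in N_K(z^k)$ be such that*
$$G(x^k)+b-z^k\to0,\qquad\operatorname{proj}_{T_{x^k}}\big(\nabla f(x^k)+DG(x^k)^Ty^k\big)\to0,\qquad x^{k+1}-x^k\to0.$$
*Then $(y^k,f(x^k))$ converges to one of the pairs $(y_i,c_i)$.*

*Proof.* Robinson's condition keeps $y^k$ bounded, and every cluster point of $(x^k,y^k)$ satisfies (1.1). The KKT points belonging to the different pairs $(y_i,c_i)$ form finitely many disjoint compact sets. The cluster points of $(x^k)$ form a connected set, so they lie in just one of them. $\square$

### 4.3 Limits of the results

The first three examples are composite problems as in Corollary 3.4. For convex $h$, each can be put in the form $(P_b)$ by minimizing $f(x)+t$ subject to $(G(x),t)+(b,\beta)\in\operatorname{epi}h$, with $t$ in a large compact interval.

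**Example 4.3 (exceptional right-hand sides occur).** Whitney [22] constructed a $C^2$ function $\psi$ on $\mathbb R^3$ whose critical values fill an interval. We may take $\psi$ to have compact support, contained in the interior of a closed ball $X$. For large $\rho$, the function $h=\psi+\rho|\cdot|^2$ is convex. With $f=-\rho|\cdot|^2$, $G(x)=x$ and $b=0$, the composite function is $\psi$.

**Example 4.4 (smoothness replaces neither tameness nor convexity).** The $C^\infty$ function $\gamma(x)=e^{-1/x^2}\sin(1/x)$, with $\gamma(0)=0$, has infinitely many critical values in every neighborhood of $x=0$. Let $X=[-1,1]$ and $f=0$. For $G=\gamma$ and $h(z)=z^2/2$, there are infinitely many multipliers and critical values for every $b$. For $G(x)=x$ and the smooth nonconvex function $h=\gamma$, there are infinitely many critical values whenever $|b|<1$.

**Example 4.5 (finiteness is not an open property).** Let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz and monotone on no interval, with $\psi(0)=0$. Define a convex function $h$ by $h'(z)=z+\psi(z)$. Take $X=[-2,2]$, $f(x)=-x^2/2$ and $G(x)=x$. Each solution $z\in(-1,1)$ of $\psi(z)=-b$ gives a critical point $x=z-b$ with multiplier $y=x$.

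Every open interval contains two disjoint open subintervals whose images under $\psi$ share an open interval. By iteration, for each $k$ the values taken at least $k$ times on $(-1,1)$ contain a dense open subset of the interval $\psi((-1,1))$. So there are infinitely many multipliers for a residual set of $b$ in an interval, although there are finitely many for almost every $b$.

**Example 4.6 (a dimension count is not enough).** The semialgebraic results of [6] rest on the fact that the relevant graphs are small in dimension. This cannot replace isotropy in Theorem 3.1. Let $\psi:[0,1]\to[0,1]$ be continuous and take every value infinitely often, as a coordinate of a Peano curve does. The function
$$u(y_1,y_2):=\max_{0\le t\le1}\{2ty_1-t^2+\psi(t)y_2\}$$
is convex, and $(2t,\psi(t))\in\partial u(t,0)$. The pairs $(y,p)=((t,0),(p_1,0))$ with $t\in[0,1]$ and $|p_1|\le2$ form a semialgebraic set of dimension $m=2$. For every $b\in[0,1]^2$, the inclusion $p+b\in\partial u(y)$ has solutions in this set with infinitely many different $y$.

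## 5 Conclusion

We have shown that a tame program on a compact set keeps its basic finiteness properties when an arbitrary convex constraint is added, for almost every right-hand side of that constraint. The multipliers, the critical values and the components of the KKT set are finite in number, and no perturbation of the objective is needed.

On the stability question of [8], the answer in this setting has two sides. The good right-hand sides need not contain an open dense set (Example 4.5). Nevertheless, at almost every $b$, the multipliers of all nearby problems lie within $O(|\Delta|)$ of finitely many points (Theorem 3.3(c)). We have not shown that every KKT point persists under perturbation.

Our proof also gives no bound on the number of multipliers, and Example 4.5 shows that no bound can hold for almost all $b$ at once. It remains open whether, for polynomial data, the average of this number over a ball of right-hand sides can be bounded independently of $K$.
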